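# An exact condition on prices for the solvability of Nash–Cournot models with concave cost functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which prices guarantee an equilibrium in Nash–Cournot models with concave costs. Let the price $P$ be a continuous nonincreasing function of total output $\sigma$, and let the strategy sets be compact intervals in $[0,K]$, where $0<K\le\infty$. An equilibrium exists for every number of firms and all increasing piecewise-linear concave costs if and only if $P$ satisfies an explicit condition, called $K$-regularity. For $K=\infty$ it says that, where the price is positive, $\sigma P(\sigma)$ is single-peaked, and $P$ is concave in $\ln\sigma$ before the peak and log-concave after it. Regular prices may differ among firms, and they allow all nondecreasing lower semicontinuous costs. If $P$ is not regular, an arbitrarily small kink in one cost can leave a market without equilibrium. If such a $P$ is also twice continuously differentiable where positive and computable in polynomial time, deciding existence is NP-hard.

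**Keywords** Nonconvex Nash–Cournot model · Concave cost · Existence of solution · Nonlinear price · Capacity · NP-hardness

## 1 Introduction

In Cournot's model of an oligopoly, several firms choose their outputs of one commodity, and the price depends on the total. Economies of scale make costs concave. The best replies of a firm then need not form a convex set, and Kakutani's theorem may not apply.

Muu, Nguyen and Quy [9] studied this model with firm-specific affine prices, box constraints and piecewise-linear concave costs. Their existence theorem [9, Proposition 3.1] assumes an inequality that drives each firm onto the last piece of its cost. They also gave an enumerative method that finds an equilibrium or detects that there is none. Algorithms for related models appear in [2,10,13].

For affine prices the inequality of [9] can be dropped by known arguments, since the game has a weighted potential [8] when the slopes are nonzero. Several classes of nonlinear prices are also known to allow nonconvex costs. Novshek [11] proved existence when $P'+\sigma P''\le0$, and Kukushkin [7] isolated the underlying fixed point theorem for nonincreasing best replies. Amir [1] showed that log-concavity of $P$ also gives such replies. Ewerhart [4] joined the two conditions by a one-parameter family of biconcavity conditions.

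The closest result to ours is a partial converse in [11]. If a smooth price violates the marginal revenue condition at a "potentially optimal" output, then some set of firms, with costs from a general class, has no equilibrium. For smooth prices without a capacity bound, this already suggests the pointwise form of our condition.

In this paper we give a condition that is both necessary and sufficient, for every continuous nonincreasing price and every bound $K$ on the capacities. The resulting class is strictly larger than the union of the classes in [1,4,11], even for $K=\infty$. For finite $K$ it contains strictly log-convex prices, and it gives the exact capacity at which existence is lost.

Necessity holds within the cost class of [9]. When all firms face the same price, the counterexample uses one cost with two linear pieces and sufficiently many identical linear costs. When prices are firm-specific, one rival with an affine price is enough. We also show that the detection problem of [9] is either trivial or NP-hard, for each price that is $C^2$ where positive and computable in polynomial time.

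Section 2 describes the model and defines regular prices. Section 3 contains the existence theorem and its converse. Section 4 treats the detection of unsolvable models, and Section 5 computes the critical capacity for several prices.

## 2 The model with nonlinear prices

A *price function* is a continuous nonincreasing function $P:[0,\infty)\to\mathbb R$. It is *affine* if $P(\sigma)=\alpha-\beta\sigma$ with $\alpha,\beta\ge0$.

A *model* consists of $n\ge2$ firms. Firm $i$ has a price function $p_i$, a strategy set $U_i=[l_i,\eta_i]$ with $0\le l_i\le\eta_i<\infty$, and a nondecreasing lower semicontinuous cost $h_i:U_i\to\mathbb R$. We call $\eta_i$ its *capacity*. If it produces $y$ and its rivals produce $s$ in total, its profit is

$$f_i(y,s)=y\,p_i(y+s)-h_i(y). \tag{2.1}$$

Let $H_i(s)$ be the set of maximizers of $f_i(\cdot,s)$ on $U_i$. A point $x\in U_1\times\dots\times U_n$ is an *equilibrium* if

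$$x_i\in H_i\Big(\sum_{j\ne i}x_j\Big)\qquad(i=1,\dots,n). \tag{2.2}$$

Thus equilibria are pure and global. The first term of (2.1) is jointly continuous, so $H_i$ has nonempty compact values and a closed graph.

In [9] the prices are $p_i(\sigma)=\alpha_i-\beta_i\sigma$, and $h_i$ is increasing, concave and piecewise linear, with largest slope $a_i<\alpha_i$. Existence is proved there under the condition

$$\alpha_i-a_i\ge\beta_i\Big(\sum_{j\ne i}\eta_j+2\zeta_i\Big) \tag{2.3}$$

for every firm with $\beta_i>0$ and a nonaffine cost, where $\zeta_i$ is the last breakpoint of $h_i$.

Our condition involves only a price $P$ and a bound $K\in(0,\infty]$. Write $\{\sigma:P(\sigma)>0\}=[0,Z)$, where $0\le Z\le\infty$. For $\sigma>0$ put

$$\kappa(\sigma)=\min\{\sigma,K\},\qquad 
E(\sigma)=\begin{cases}\sigma&\text{if }\sigma\le K,\\ Ke^{\sigma/K-1}&\text{if }\sigma>K,\end{cases}\qquad 
\tau(\sigma)=\int_1^\sigma\frac{dt}{E(t)} .$$

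The function $E$ is $C^1$ and $E'/E=1/\kappa$. Hence $\ln E$ is concave, and $\tau$ is $C^2$ and strictly increasing.

**Definition 2.1** A price function $P$ is *$K$-regular* if there is $m\in[0,Z]$ such that

(R1) on $(0,m)$, the product $EP$ is nondecreasing and $P$ is a concave function of $\tau$;

(R2) on $(m,Z)$, the product $EP$ is nonincreasing and $\ln P$ is concave.

For $K=\infty$ we have $E(\sigma)=\sigma$ and $\tau=\ln\sigma$, so $EP$ is total revenue. Every affine price is $\infty$-regular. Indeed, take $m=\alpha/(2\beta)$ if $\beta>0$, and $m=Z$ if $\beta=0$.

## 3 Existence of solution

Some restriction on the price is needed, even when each revenue is concave in the firm's own output.

**Example 3.1** Let two firms face the price $36/(1+\sigma)$, and let

$$U_1=[0,8],\quad h_1(y)=y,\qquad U_2=[0,3],\quad h_2(y)=\min\{7y,\,7+y\}.$$

The best reply of firm 1 is $6\sqrt{1+x_2}-(1+x_2)\in[5,8]$. For $x_1\in[5,8]$ the marginal revenue of firm 2 lies between $2$ and $6$, so its best replies belong to $\{0,3\}$. If $x_2=0$, then $x_1=5$, and firm 2 would earn $2$ by producing $3$. If $x_2=3$, then $x_1=8$, and firm 2 earns $-1$. Hence there is no equilibrium.

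In place of Kakutani's theorem we use the following result.

**Theorem 3.1** (Kukushkin [7]) *Let $U_1,\dots,U_n\subset\mathbb R$ be nonempty and compact. For each $i$, let $H_i$ be a multivalued mapping from $\sum_{j\ne i}U_j$ to $U_i$ that has a closed graph and a nonincreasing single-valued selection. Then (2.2) has a solution.*

The next lemma supplies the selection. Its proof uses that the smallest best reply earns more revenue than every smaller feasible output. This idea lies behind the potentially optimal outputs of [11] and is related to the interval dominance order of [12].

**Lemma 3.1** *Let $P$ be $K$-regular, let $U\subset[0,K]$ be a compact interval, and let $h$ be nondecreasing and lower semicontinuous on $U$. Then the smallest maximizer $r(s)$ of $yP(y+s)-h(y)$ on $U$ is nonincreasing in $s\ge0$.*

*Proof* By (R1) and (R2), $P$ is locally Lipschitz on $(0,Z)$ and has a left derivative $-g\le0$ at every point there. Moreover,

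$$Eg\ \text{ is nondecreasing and }\ g/P\le1/\kappa\quad\text{on }(0,m]\cap(0,Z), \tag{3.1}$$

$$g/P\ \text{ is nondecreasing and }\ g/P\ge1/\kappa\quad\text{on }(m,Z). \tag{3.2}$$

Put $R(z,s)=zP(z+s)$. Suppose that $s<s'$ and $y:=r(s)<y':=r(s')$, and let $\sigma'=y'+s'$. Since $y'$ is the smallest maximizer at $s'$ and $h$ is nondecreasing,

$$R(z,s')<R(y',s')\qquad(y\le z<y').$$

Taking $z=y$ gives $yP(\sigma')<y'P(\sigma')$, so $\sigma'<Z$. Taking the left derivative at $z=y'$ gives

$$y'g(\sigma')\le P(\sigma'). \tag{3.3}$$

Fix $z\in(0,y']$. We claim that the marginal revenue $M_z(\sigma)=P(\sigma)-zg(\sigma)$ is nonincreasing on $[z,\sigma']$.

First let $z\le\sigma_1<\sigma_2\le\min\{m,\sigma'\}$, and put $G=Eg$. We have $z\le\kappa(t)$ for $t\ge z$, and $(1/E)'=-1/(\kappa E)$. By (3.1),

$$z\big(g(\sigma_1)-g(\sigma_2)\big)\le G(\sigma_1)\int_{\sigma_1}^{\sigma_2}\frac{z\,dt}{\kappa(t)E(t)}\le\int_{\sigma_1}^{\sigma_2}\frac{G(t)}{E(t)}\,dt=P(\sigma_1)-P(\sigma_2).$$

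Thus $M_z(\sigma_1)\ge M_z(\sigma_2)$.

On $(m,\sigma']$ write $M_z=P\cdot(1-zg/P)$. By (3.2) and (3.3), both factors are nonnegative and nonincreasing, and hence so is $M_z$.

Finally, if $z\le m<\sigma'$, then (3.1) and (3.2) give $g(m)\le P(m)/\kappa(m)\le\lim_{\sigma\downarrow m}g(\sigma)$. So $M_z$ does not jump upward at $m$. This proves the claim.

It follows that

$$R(y',s)-R(y,s)=\int_y^{y'}M_z(z+s)\,dz\ge\int_y^{y'}M_z(z+s')\,dz=R(y',s')-R(y,s').$$

The last difference exceeds $h(y')-h(y)$. Therefore $y'$ is strictly better than $y$ at $s$, a contradiction. □

**Proposition 3.1** *Suppose that, for each $i$, the price $p_i$ is $K_i$-regular for some $K_i\ge\eta_i$. Then the model has an equilibrium.*

*Proof* By Lemma 3.1, $s\mapsto\min H_i(s)$ is a nonincreasing selection of $H_i$. Apply Theorem 3.1. □

We turn to the converse. Since $P$ need not be differentiable, we test it with smooth functions, as in the theory of viscosity solutions [3]. A function $\varphi$ *touches $P$ from below at $\sigma$* if $\varphi\le P$ near $\sigma$ and $\varphi(\sigma)=P(\sigma)$. Consider the following condition.

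**(T)** Whenever a $C^2$ function $\varphi$ touches $P$ from below at a point $\sigma\in(0,Z)$,

$$\varphi''(\sigma)\le\max\left\{\frac{-\varphi'(\sigma)}{\kappa(\sigma)},\ \frac{\varphi'(\sigma)^2}{\varphi(\sigma)}\right\}. \tag{3.4}$$

**Lemma 3.2** *A price function that satisfies (T) is $K$-regular.*

*Proof* We may assume $Z>0$. Let a $C^2$ function $\chi$ touch $\ln P$ from below at $\sigma\in(0,Z)$, and put $\gamma=-\chi'(\sigma)$. Then $\gamma\ge0$, because $P$ is nonincreasing. Inequality (3.4) for $\varphi=e^\chi$ reads

$$\chi''(\sigma)\le\gamma\max\{1/\kappa(\sigma)-\gamma,\ 0\}. \tag{3.5}$$

We first show that $W=\ln(EP)$ is quasiconcave on $(0,Z)$. Otherwise there is an interval $[\sigma_1,\sigma_2]\subset(0,Z)$ on which the minimum of $W$ is smaller than both end values. Choose $\lambda>1/\kappa(\sigma_1)$ and put $\psi(t)=\varepsilon e^{\lambda t}$. For small $\varepsilon>0$, the function $W-\psi$ attains its minimum over this interval at an interior point $\sigma$.

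The concave function $\ln E$ lies below its tangent at $\sigma$. Hence, for a suitable constant $C$, the function $\chi(t)=\psi(t)-t/\kappa(\sigma)+C$ touches $\ln P$ from below at $\sigma$. Here $1/\kappa(\sigma)-\gamma=\psi'(\sigma)>0$, and (3.5) gives

$$\lambda\psi'(\sigma)\le\gamma\psi'(\sigma)\le\psi'(\sigma)/\kappa(\sigma_1).$$

This contradicts the choice of $\lambda$. So $W$ is quasiconcave, and there is $m\in[0,Z]$ such that $W$ is nondecreasing on $(0,m)$ and nonincreasing on $(m,Z)$.

If $\chi$ touches $\ln P$ from below at $\sigma$, then $\chi+\ln E$ touches $W$ from below there. Comparing values on one side of $\sigma$, we get

$$\gamma\le1/\kappa(\sigma)\ \text{ if }\sigma<m,\qquad\gamma\ge1/\kappa(\sigma)\ \text{ if }\sigma>m. \tag{3.6}$$

We now use an elementary fact. A continuous function that is not concave on an open interval is touched from below, at some point, by a quadratic with positive second derivative. To see this, take a chord that lies above the graph at some point. Subtract the chord and a small positive multiple of $t^2$ from the function, and take an interior minimum.

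On $(m,Z)$, relations (3.5) and (3.6) give $\chi''(\sigma)\le0$ for every touching function. Hence $\ln P$ is concave there, and (R2) holds.

On $(0,m)$, relations (3.4) and (3.6) give $\varphi''(\sigma)\le-\varphi'(\sigma)/\kappa(\sigma)$ for every touching function. If $P$ were not concave in $\tau$, some $\varphi=\psi\circ\tau$ with $\psi''>0$ would touch $P$ from below at a point of $(0,m)$. But

$$\varphi''=\frac{\psi''\circ\tau}{E^2}-\frac{\varphi'}{\kappa}>-\frac{\varphi'}{\kappa}.$$

This contradiction proves (R1). □

When (T) fails, we construct a firm whose presence rules out a whole interval of total outputs.

**Lemma 3.3** *Let $\varphi$ be a $C^2$ function that touches $P$ from below at $\sigma^*\in(0,Z)$ and violates (3.4) there. Then $P(\sigma)>P(\sigma^*)$ for all $\sigma<\sigma^*$. Moreover, there are $\eta\in(0,\kappa(\sigma^*))$, $\delta\in(0,\sigma^*-\eta)$ and an increasing concave cost $h$ on $[0,\eta]$, with two linear pieces, that have the following property. If a model contains a firm with data $P$, $[0,\eta]$, $h$, then no equilibrium has total output in $[\sigma^*-\delta,\sigma^*+\delta]$. The two slopes of $h$ can be taken arbitrarily close.*

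*Proof* Put $p=P(\sigma^*)$, $g=-\varphi'(\sigma^*)$ and $q=\varphi''(\sigma^*)$. Then $q>g^2/p\ge0$. Since $\varphi(\sigma^*+t)\le p$ for small $t>0$, it follows that $g>0$. This gives the first assertion.

Because (3.4) fails, we can choose $a$ and $\eta$ with

$$g/q<a<\eta<\min\{\kappa(\sigma^*),\,p/g\}.$$

Let $b=a+d<\eta$, where $d>0$ is small, and let $\zeta=a+d/2$. Define $h$ by $h(0)=0$, with slope $p-ag$ on $[0,\zeta]$ and slope $p-bg$ on $[\zeta,\eta]$. Both slopes are positive, and the first exceeds the second by $gd$.

Suppose that the firm produces $x\in[0,\eta]$ and that total output is $\sigma^*$. Its gain from moving to a feasible output $x+t$ is

$$\Gamma(x,t)=(x+t)P(\sigma^*+t)-xp-h(x+t)+h(x).$$

Since $P\ge\varphi$ near $\sigma^*$,

$$\Gamma(x,t)\ge(p-xg)t+\Big(\frac{xq}{2}-g\Big)t^2-\big(h(x+t)-h(x)\big)+o(t^2). \tag{3.7}$$

The remainder is uniform in $x$ and does not depend on $d$.

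If $x<a$ or $\zeta\le x<b$, then $p-xg$ exceeds the right derivative of $h$ at $x$, so a small $t>0$ is profitable. If $a<x\le\zeta$ or $x>b$, then $p-xg$ is less than the left derivative, so a small $t<0$ is profitable.

Only $x=a$ and $x=b$ remain. We have

$$h(b)-h(a)=(p-ag)d-\frac{gd^2}{2}=(p-bg)d+\frac{gd^2}{2}.$$

Hence (3.7) yields

$$\Gamma(a,d)\ge\frac{aq-g}{2}d^2+o(d^2),\qquad\Gamma(b,-d)\ge\frac{bq-g}{2}d^2+o(d^2).$$

As $bq>aq>g$, both gains are positive when $d$ is small enough.

So no $x\in[0,\eta]$ is a best reply to $\sigma^*-x$. The best reply mapping has a closed graph and $[0,\eta]$ is compact. The same is therefore true with $\sigma^*$ replaced by any $\sigma$ in a neighbourhood of $\sigma^*$. □

We can now state the main result.

**Theorem 3.2** *Let $P$ be a continuous nonincreasing price function and let $0<K\le\infty$. The following statements are equivalent.*

*(i) $P$ is $K$-regular.*

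*(ii) $P$ satisfies (T).*

*(iii) An equilibrium exists in every model in which each firm has either an affine price, or the price $P$ and capacity at most $K$. The costs may be any nondecreasing lower semicontinuous functions.*

*(iv) An equilibrium exists in every model, with any number of firms, of the following kind. All firms have the price $P$ and the same strategy set $[0,\eta]$, with $\eta\le K$. The cost $h_1$ is increasing and concave with two linear pieces, and the other firms share one increasing linear cost.*

*(v) An equilibrium exists in every duopoly of the following kind. The strategy sets are $[0,\eta_1]$ and $[0,\eta_2]$, with $\eta_1\le K$. Firm 1 has the price $P$, firm 2 has an affine price, and both costs are increasing, concave and piecewise linear.*

*If these statements fail, then (iv) and (v) have counterexamples in which $h_1$ has two pieces with arbitrarily close slopes.*

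*Proof* Lemma 3.2 gives (ii)⇒(i), and Proposition 3.1 gives (i)⇒(iii). Clearly (iii) implies (iv) and (v). It remains to refute both (iv) and (v) when (T) fails. Take $\sigma^*,\eta,\delta$ and firm 1 from Lemma 3.3.

For (iv), choose $c$ with $P(\sigma^*)<c<P(\sigma^*-\delta)$. Then choose $y_0\in(0,\eta]$ so small that

$$\pi:=y_0\big(P(\sigma^*-\delta+y_0)-c\big)>0.$$

Add $N>\sigma^*P(0)/\pi$ firms with price $P$, strategy set $[0,\eta]$ and cost $cy$. Suppose that $x$ is an equilibrium with total output $\sigma$.

If $\sigma\ge\sigma^*$, then $P(\sigma)<c$, and every added firm produces zero. Hence $\sigma=x_1\le\eta<\sigma^*$, a contradiction.

If $\sigma\le\sigma^*-\delta$, then each added firm $j$ can earn at least $\pi$ by producing $y_0$. Hence $x_jP(0)\ge\pi$, and $\sigma\ge N\pi/P(0)>\sigma^*$, again a contradiction.

The remaining values of $\sigma$ are excluded by Lemma 3.3.

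For (v), take any $\beta>0$ and $\alpha>2\beta\sigma^*$. Give firm 2 the price $\alpha-\beta\sigma$ and the strategy set $[0,\sigma^*]$. The function

$$\bar h(y)=(\alpha-\beta\sigma^*)y-\beta y^2/2$$

is increasing and concave on this set. With cost $\bar h$, the profit of firm 2 would be

$$\frac\beta2(\sigma^*-x_1)^2-\frac\beta2(x_1+y-\sigma^*)^2 .$$

Let $h_2$ be a piecewise-linear interpolant of $\bar h$ with error at most $\beta\delta^2/4$. It is increasing and concave. Comparison with the feasible output $\sigma^*-x_1$ shows that every best reply $y$ of firm 2 satisfies $|x_1+y-\sigma^*|\le\delta$. By Lemma 3.3 there is no equilibrium. □

**Corollary 3.1** *Let $P$ be a price function of class $C^2$ on $(0,Z)$. Then $P$ is $K$-regular if and only if, at each $\sigma\in(0,Z)$, at least one of the inequalities*

$$P'+\min\{\sigma,K\}P''\le0,\qquad PP''\le(P')^2 \tag{3.8}$$

*holds. Equivalently, $K\le K^*(P)$, where*

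$$K^*(P)=\inf\Big\{-\frac{P'(\sigma)}{P''(\sigma)}:\ 0<\sigma<Z,\ \ P'+\sigma P''>0,\ \ PP''>(P')^2\Big\} \tag{3.9}$$

*and $\inf\emptyset=\infty$.*

*Proof* A function that touches $P$ from below has $\varphi'=P'$ and $\varphi''\le P''$ at the point of contact, and $\varphi=P$ is allowed. So (T) is equivalent to the stated alternative. Both inequalities in (3.8) fail at $\sigma$ exactly when $\sigma$ satisfies the conditions in (3.9) and $K>-P'(\sigma)/P''(\sigma)$. □

**Remark 3.1** Affine prices are $\infty$-regular, so Proposition 3.1 contains the existence theorem of [9], without (2.3). As noted in the introduction, this special case follows from earlier work. It shows that the two negative answers reported in [9, Table 2] cannot occur for data that satisfy the assumptions of that paper.

**Remark 3.2** Let $K=\infty$ and let $P$ be smooth. Novshek's condition asks for the first inequality of (3.8) everywhere, and Amir's asks for the second everywhere. Ewerhart's condition asks that, for one fixed $\lambda\in[0,1]$,

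$$\lambda P\,(P'+\sigma P'')+(1-\lambda)\,\sigma\,\big(PP''-(P')^2\big)\le0 \tag{3.10}$$

everywhere. Each of these implies the alternative in Corollary 3.1. Example 5.1 shows that the converse is false.

**Remark 3.3** A firm with a nonconstant $\infty$-regular price may also have the strategy set $[l,\infty)$. Indeed, $m<\infty$, because a positive concave function of $\ln\sigma\in\mathbb R$ is constant. If $Z>0$, then $0<m<Z$, and (3.2) gives $g/P\ge1/m$ on $(m,Z)$. In all cases revenue is nonincreasing in the firm's own output beyond $m$. Imposing the capacity $\max\{l,m\}$ therefore removes no profitable deviation.

## 4 Detecting unsolvable models

For a fixed price $P$ and a fixed bound $K$, consider the following problem.

**(D)** Given a model in which all firms have the price $P$, the strategy sets are rational intervals in $[0,K]$, and the costs are increasing, concave and piecewise linear with rational data and at most two pieces, decide whether it has an equilibrium.

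As in [9], positive lower bounds on outputs are allowed. We call $P$ *computable in polynomial time* if, for rational $\sigma$, its value can be found within $2^{-k}$ in time polynomial in $k$ and the length of $\sigma$.

A related hardness result is known for Tullock contests with increasing returns [6], which correspond to the particular price $1/\sigma$. The next theorem applies to every irregular price that is smooth and computable.

**Theorem 4.1** *Let $P$ be a price function that is $C^2$ on $(0,Z)$ and computable in polynomial time. If $K\le K^*(P)$, the answer to (D) is always yes. If $K>K^*(P)$, then (D) is NP-hard.*

*Proof* The first assertion follows from Proposition 3.1 and Corollary 3.1.

Let $K>K^*(P)$, so that both inequalities in (3.8) fail at some $\sigma_0$. As in Lemma 3.3, $P'(\sigma_0)<0$, and there is $a_0\in(0,\kappa(\sigma_0))$ such that $P+a_0P'>0$ and $P'+a_0P''>0$ at $\sigma_0$. By continuity, we can fix positive rationals $a,d,s_0,\varepsilon$, with $d\le a$ and $b:=a+d\le K$, such that $J:=[a+s_0,\ b+s_0+d]\subset(0,Z)$ and

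$$P(\sigma)+yP'(\sigma)\ge2\varepsilon,\qquad P'(\sigma)+yP''(\sigma)\ge\varepsilon,\qquad P'(\sigma)\le-\varepsilon \tag{4.1}$$

for all $y\in[a,b]$ and $\sigma\in J$. The first inequality then holds for all $y\in[0,b]$. Fix also a rational $L>P(0)$ and an integer $k\ge1$ with $2s_0/k\le K$. These constants depend only on $P$ and $K$. On any interval where a cost has slope $L$, profit is strictly decreasing in own output.

We reduce from the NP-complete Subset Sum problem [5]. Given positive integers $v_1,\dots,v_N$ and an integer $T$ with $0<T<V:=\sum_jv_j$, it asks whether some subset of the $v_j$ has sum $T$. Put

$$\theta=\frac d{2V},\qquad w_j=\theta v_j,\qquad\bar\sigma=b+s_0+\theta T,$$

and, for $0\le X\le d/2$,

$$\Delta(X)=bP(b+s_0+X)-aP(a+s_0+X).$$

Integrating (4.1) over $y\in[a,b]$, with $\sigma=y+s_0+X$, gives $\Delta'\ge\varepsilon d$ and $2\varepsilon d\le\Delta<Ld$. Choose rationals $F$ and $c$ with

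$$\Delta(\theta(T-1))<F<\Delta(\theta T),\qquad P(\bar\sigma+\theta)<c<P(\bar\sigma). \tag{4.2}$$

These intervals have lengths at least $\varepsilon d\theta$ and $\varepsilon\theta$, so $F$ and $c$ can be found in polynomial time. Note that $\varepsilon d<F<Ld$ and $\varepsilon<c<L$.

The model has three kinds of firms.

- There are $k$ *passive* firms, with strategy set $[s_0/k,\,2s_0/k]$ and cost $Ly$.
- There is one *large* firm, with strategy set $[a,b]$ and cost $La+\min\{L(y-a),\ F+\varepsilon(y-b)\}$.
- For each $j$ there is a *small* firm, with strategy set $[0,w_j]$ and cost $\min\{Ly,\ cw_j+\varepsilon(y-w_j)\}$.

The passive firms always choose their lower bounds, and so supply $s_0$. Total output then lies in $J$, whatever the other firms do. By (4.1), the profit of each other firm decreases strictly on the first piece of its cost and increases strictly on the second. Its best replies are therefore end points of its strategy set.

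Consider a profile in which all these firms are at end points. Let $X$ be the total output of the small firms, which is a multiple of $\theta$. Since $d=2V\theta$, total output lies in $\bar\sigma+\theta\mathbb Z$. By (4.2), the following rules hold, without ties.

- The large firm prefers $b$ to $a$ if and only if $X\ge\theta T$.
- Small firm $j$ prefers $w_j$ to $0$ if and only if total output, with $w_j$ included, is at most $\bar\sigma$.

Suppose that the profile is an equilibrium. If the large firm produces $a$, then $X<\theta T$, so some small firm is idle. After its entry, total output would be at most $a+s_0+d/2<\bar\sigma$. It would therefore enter, a contradiction.

So the large firm produces $b$, and $X\ge\theta T>0$. Some small firm is active, which requires $b+s_0+X\le\bar\sigma$. Thus $X=\theta T$, and the active small firms solve the Subset Sum instance.

Conversely, given a solution of the instance, let the corresponding small firms be active and let the large firm produce $b$. Total output is $\bar\sigma$, and the two rules show that this profile is an equilibrium. □

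**Remark 4.1** For $K=\infty$ we can take $k=1$. The instance $N=1$, $v_1=2$, $T=1$ then gives three firms without an equilibrium, and computability of $P$ is not needed. Further firms with strategy set $[0,1]$ and cost $Ly$ stay idle. So, for a common $C^2$ price, $\infty$-regularity is necessary and sufficient for each fixed $n\ge3$, provided that positive lower bounds are allowed. We do not determine the exact condition when the price is common, $n$ is fixed and all lower bounds are zero.

## 5 Examples and critical capacities

Table 1 lists the critical capacity (3.9) for several prices. In each case, an equilibrium is guaranteed for all numbers of firms and all increasing concave costs with capacities at most $K$ exactly when $K\le K^*(P)$.

**Table 1** Critical capacities, with $\gamma>0$ and $\mu_\gamma=\gamma^\gamma/(1+\gamma)^{1+\gamma}$

| Price $P(\sigma)$ | $-P'/P''$ | Set of $\sigma$ in (3.9) | $K^*(P)$ |
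|---|---|---|---|
| $(1+\sigma)^{-\gamma}$ | $\dfrac{1+\sigma}{1+\gamma}$ | $\sigma>1/\gamma$ | $1/\gamma$ |
| $(1+\sigma)^{-\gamma}-\mu$, $\ \mu>0$ | $\dfrac{1+\sigma}{1+\gamma}$ | $\sigma>1/\gamma$ and $(1+\sigma)^{-\gamma}>(1+\gamma)\mu$ | $1/\gamma$ if $\mu<\mu_\gamma$; otherwise $\infty$ |
| $\exp(-\sigma^\theta)$, $\ 0<\theta<1$ | $\dfrac{\sigma}{\theta\sigma^\theta+1-\theta}$ | $\sigma>1$ | $1$ |
| $c+e^{-\sigma}$, $\ c>0$ | $1$ | $\sigma>1$ | $1$ |

Replacing $P$ by $P-\mu$ amounts to restricting the costs to those for which $h(y)-\mu y$ is nondecreasing. For the price $1/(1+\sigma)$, the second row therefore says that existence is guaranteed if and only if the capacity bound is at most $1$ or the lower bound on marginal costs is at least $1/4$.

At the other extreme, suppose that $P$ has a convex kink at a point where it is positive. It is touched from below there by functions with arbitrarily large second derivative, so it is not $K$-regular for any $K>0$.

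**Example 5.1** Let

$$P(\sigma)=\begin{cases}2&\text{if }0\le\sigma\le1/e,\\ 1-\ln\sigma&\text{if }1/e\le\sigma\le1,\\ e^{1-\sigma}&\text{if }\sigma\ge1.\end{cases}$$

This price is $\infty$-regular with $m=1$, so Proposition 3.1 applies with arbitrary capacities. On $(1/e,1)$ we have $P'+\sigma P''=0$ and $PP''>(P')^2$, so (3.10) forces $\lambda=1$. On $(1,\infty)$ we have $PP''=(P')^2$ and $P'+\sigma P''>0$, so it forces $\lambda=0$. Hence $P$ satisfies none of the conditions in Remark 3.2.

**Example 5.2** The intervals in Proposition 3.1 cannot be replaced by arbitrary compact sets. Give firm 1 the price of Example 5.1 and the strategy set $\{1/2,3/2\}$. Its revenue gain from the larger output is

$$\Delta(s)=\tfrac32P(\tfrac32+s)-\tfrac12P(\tfrac12+s).$$

We have $\Delta(0)=\tfrac32e^{-1/2}-\tfrac12(1+\ln2)>0$ and $\Delta'(0)=1-\tfrac32e^{-1/2}>0$. Choose $s'\in(0,1/2)$ and $c$ with $\Delta(0)<c<\Delta(s')$, and give firm 1 the cost $cy$. It replies $1/2$ to $0$, and $3/2$ to $s'$.

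Give firm 2 the price $2-\sigma$, the strategy set $[0,1]$ and the cost $(3/2-2s')y$. It replies $s'$ to $1/2$, and $0$ to $3/2$. Both prices are $\infty$-regular, but there is no equilibrium.
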